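# The Approximability of Maximum-impact Coloring in Classroom Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *maximum-impact coloring* problem takes two graphs $G$ and $H$ on the same vertices and asks for a proper $k$-coloring of $G$ with as many monochromatic edges of $H$ as possible. In classroom assignment, $G$ is an interval graph and $H$ is a disjoint union of cliques. We determine the approximability of this case in terms of $\theta=k/(s+1)$, where $s=k-\chi(G)$ is the number of spare classrooms. For every fixed $k$ and $s$, the best ratio achievable in randomized polynomial time is $\theta$ up to factors polylogarithmic in $\theta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $s\ge1$ our algorithm is deterministic and also polynomial in $k$. For $s=0$ it is fixed-parameter tractable in $k$ and allows any graph $H$. We also prove, with no complexity assumption, that the cuts generated from any finite pool of templates by the procedures of Braga and Marenco leave a worst-case integrality gap of $\Omega(\theta/\log^2 2\theta)$.

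*Keywords:* coloring, interval graphs, approximation algorithms, integer programming.

## 1 Introduction

Once the timetable of a university is fixed, each lecture needs a classroom, and lectures that overlap need different ones. The overlaps define an interval graph $G=(V,E_G)$, and the feasible assignments of a set $C$ of $k$ classrooms are the proper colorings $c:V\to C$. One exists exactly when $k\ge\chi(G)$, and $\chi(G)$ is the largest number of simultaneous lectures.

Students and teachers also prefer a course to stay in one classroom. Braga, Delle Donne, Linfati, and Marenco [3] modeled this with a second graph $H=(V,E_H)$, edge-disjoint from $G$, that joins the lectures of each course. The *impact* $\mathcal I(c)$ counts the edges of $H$ that are monochromatic under $c$, and the *maximum-impact coloring* problem (MICP) is to maximize it. They proved that MICP is NP-hard even when $G$ is an interval graph and $H$ is a disjoint union of cliques.

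Carter and Tovey [5] studied the complexity of classroom assignment when a class may not change rooms, and Phillips et al. [16] solved large practical instances by integer programming. The same objective appears in compilers as register coalescing, several versions of which are NP-complete [2]. We are not aware of earlier approximation guarantees or inapproximability bounds for the classroom case of MICP.

Braga and Marenco [4] gave two procedures that enlarge small valid inequalities, called *templates*. One extends a color to a set of colors, and the other extends an edge of $G$ to a clique. With five templates they solved eleven of twelve real instances at the root node. This raises two questions. How strong can such cuts be in general? How well can any efficient method solve the problem?

In this work we answer both questions in the worst case. Let $s=k-\chi(G)$. For $s\ge1$, a simple procedure has ratio $O(k/s)$. For $s=0$, a different procedure has ratio $O(k\log k)$ and runs in polynomial time for each fixed $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both ratios are optimal up to polylogarithmic factors, even if all lectures have the same length and no course meets twice on one day. For $s\ge1$ this lower bound uses courses with $O(k/s)$ lectures. For courses with at most $d\le k/s$ lectures we obtain the lower bound $\sqrt{dk/s}$, again up to such factors. Finally, for $s\ge1$, no finite pool of templates improves the worst-case integrality gap of the plain formulation by more than a squared logarithm.

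Our proofs borrow several ideas. The first procedure samples stable sets as in [12]. The second uses Baker's shifting technique [1] and a decomposition in the spirit of Simon's factorization forests [17]. The hardness proof starts from the long-code test of [9], with the weak correlation used in [13]. It bounds the size of the courses by sampling, as is done for degrees in [11,18]. For $s=0$ the lower bound is essentially an encoding of the linear equations of [9]. The new difficulty for $s\ge1$ is that a single spare color already destroys the rigidity of this encoding.

The remaining sections are arranged as follows. Section 2 recalls the formulation and states the main result. Section 3 presents the approximation procedures. Sections 4 and 5 prove the lower bounds, and Section 6 applies the same construction to templates. Section 7 closes with open problems.

## 2 Integer programming formulation and main result

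The model of [3] has a binary variable $x_{ic}$ indicating that vertex $i$ gets color $c$, and a binary variable $y_{ij}$ for each edge of $H$. It maximizes $\sum_{ij\in E_H}y_{ij}$ subject to

$$\sum_{c\in C}x_{ic}=1\qquad \forall i\in V,\tag{1}$$

$$x_{ic}+x_{jc}\le1\qquad \forall ij\in E_G,\ c\in C,\tag{2}$$

$$y_{ij}\le 1+x_{ic}-x_{jc},\quad y_{ij}\le 1+x_{jc}-x_{ic}\qquad \forall ij\in E_H,\ c\in C.\tag{3}$$

The convex hull of its solutions is $\mathcal P_{\mathrm{MIC}}(G,H,C)$, and its optimal value is OPT. An algorithm has *ratio* $\alpha$ if it returns a proper coloring with expected impact at least $\mathrm{OPT}/\alpha$. Logarithms are binary unless a base is shown, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 2.1** [classroom instance] Let $k>s\ge0$. A *$(k,s)$-instance* is an instance of MICP in which $G$ is an interval graph, $H$ is a disjoint union of cliques, $|C|=k$, and $\chi(G)=k-s$. The vertices are *lectures*, and the components of $H$ are *courses*.

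**Theorem 2.2** *There is an absolute constant $\gamma>0$ with the following property. Fix $k>s\ge0$ and let $\theta=k/(s+1)$. On $(k,s)$-instances,*

(i) *some randomized polynomial-time algorithm has ratio $O(\theta)$ if $s\ge1$, and ratio $O(\theta\log2\theta)$ if $s=0$, and*

(ii) *no randomized polynomial-time algorithm has ratio $\gamma\theta/\log^4 2\theta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Part (i) follows from Theorems 3.1 and 3.4, and part (ii) from Theorem 5.1.

## 3 Approximation procedures

The first procedure offers the spare colors to a random sample of the courses.

**Procedure 1** *Take a $(k,s)$-instance with $s\ge1$, and let $L=\max\{s,2\chi(G)\}$. Order the lectures by starting time.*

(i) *Give each course an independent uniform label in $\{1,\dots,L\}$, inherited by its lectures.*

(ii) *Color a lecture with its label if the label is at most $s$ and no earlier neighbor in $G$ has the same label.*

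(iii) *Color the remaining lectures with the other $\chi(G)$ colors.*

**Theorem 3.1** *Procedure 1 returns a proper coloring with expected impact at least $s|E_H|/(2ek)$. A coloring with at least this impact can be found deterministically in time polynomial in $|V|$ and $k$.*

**Proof.** The coloring is proper by construction. Let $ij\in E_H$. The lectures $i$ and $j$ have at most $2\chi(G)-2\le L-1$ earlier neighbors in total, and all of them belong to other courses. Hence both are colored in step (ii) with probability at least
$$\frac sL\Big(1-\frac1L\Big)^{L-1}\ge\frac s{2ek}.$$
This probability is easily computed when some labels are fixed, so the method of conditional expectations applies. $\square$

Without spare colors, a choice made for one lecture can constrain lectures arbitrarily far away. The second procedure finds the places where colors can be permuted freely, solves a relaxed problem exactly, and then permutes at random. For the rest of this section, $G$ is an interval graph with $\chi(G)\le k$, and $H$ is arbitrary.

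Represent each lecture by a set of consecutive *slots* in $\{1,\dots,T\}$, with $T\le|V|$. Add one-slot dummy lectures until every slot has exactly $k$ lectures. Every coloring extends to them. Fix one coloring and call its classes *tracks*. Let $t_i$ be the first slot of lecture $i$, and let $a_i$ be its track.

Any coloring is described by its *states* $\sigma_1,\dots,\sigma_T$, where $\sigma_t$ is the bijection from tracks to colors in slot $t$. Let $g_t$ be the set of tracks whose lecture ends with slot $t$. A sequence of bijections describes a coloring exactly when $\sigma_t$ and $\sigma_{t+1}$ agree outside $g_t$ for all $t$. We call such sequences *admissible*.

For an interval $I$ of slots, let $\Pi(I)$ be the partition of the tracks into the components of the hypergraph $\{g_t:t,t+1\in I\}$. If $J\subseteq I$, then $\Pi(J)$ refines $\Pi(I)$. For a block $B\in\Pi(I)$, the set $\sigma_t(B)$ is the same for all $t\in I$. We call it the *palette* of $B$.

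**Lemma 3.2** *Suppose that $J$ contains $k!$ disjoint intervals whose partition equals $\Pi(J)$. If two states $\sigma,\sigma'$ satisfy $\sigma(B)=\sigma'(B)$ for all $B\in\Pi(J)$, then some admissible sequence on $J$ starts with $\sigma$ and ends with $\sigma'$.*

**Proof.** The set of states reachable from $\sigma$ never shrinks as time advances, and it grows fewer than $k!$ times. It is therefore constant on one of the given intervals. There it is closed under the permutations of each $g_t$ of that interval. These generate all permutations that preserve every block of $\Pi(J)$, so the set contains $\sigma'$. $\square$

We build a tree of intervals, called *nodes*, with root $\{1,\dots,T\}$. A node $I$ is a *leaf* if $\Pi(I)$ consists of singletons, in which case the state is constant on $I$. Otherwise, cut $I$ from left to right into children $I_0,I_1,\dots$, each as long as possible subject to $\Pi(I_a)\ne\Pi(I)$. Then
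$$\Pi(I_a\cup I_{a+1})=\Pi(I).\tag{4}$$
A child has more blocks than its parent, so each slot lies in at most $k-1$ non-leaf nodes.

Put $h=2\cdot k!$ and fix an *offset* $z\in\{1,\dots,4k\}$. A child $I_a$ is *reserved* if $a\ge1$ and $\lceil a/h\rceil\equiv z\pmod{4k}$. All nodes and slots inside it are also reserved. In an unreserved non-leaf node, the maximal unions of consecutive unreserved children are its *chunks*. A chunk has at most $4kh$ children, and exactly $h$ reserved children separate consecutive chunks.

The *frames* are the root and all chunks that are neither first nor last in their node. They form a tree under inclusion, and each slot lies in at most $k$ of them. An unreserved slot is *owned* by the smallest frame containing it. We need three facts.

- If $F'\subsetneq F$ are frames, then the node of $F'$ is contained in $F$.
- The slots owned by a frame form at most $(8kh)^k$ leaves. Indeed, inside the frame ownership passes only to the first and last chunks of each node.
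- If $F'$ is a non-root frame, then the first slot of its node is owned by the parent frame of $F'$. Indeed, from that node downward, this slot always lies in the child of index $0$.

A *cell* is a pair $(F,B)$, where $F$ is a non-root frame with node $I$ and $B\in\Pi(I)$. Its *level* is $\lfloor\log_{3/2}|B|\rfloor$. It is *maximal* if no cell $(F',B')$ of the same level has $F\subsetneq F'$ and $B\subseteq B'$.

To *scramble* $(F,B)$, apply one uniformly random permutation of the palette of $B$ to all states in $F$. Then restore admissibility by changing the states in the $h$ reserved children on each side of $F$. This is possible by (4) and Lemma 3.2.

**Definition 3.3** Fix an offset and a coloring $c$. Let $ij\in E_H$ with $t_i,t_j$ unreserved, and let $F$ be the smallest frame containing both slots. If $F$ owns $t_i$, put $P_i=\{c(i)\}$. Otherwise, let $(F_i,B_i)$ be the cell such that $F_i$ is a child frame of $F$, $t_i\in F_i$, and $a_i\in B_i$, and let $P_i$ be its palette. Define $P_j$ likewise.

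The sizes of these sets do not depend on $c$, so we can name the ends in advance so that $|P_i|\le|P_j|$. The edge is *promising* if $c(i)\in P_j$.

**Procedure 2** *Take an interval graph $G$ with $\chi(G)\le k$ and any graph $H$.*

(i) *Find an offset and a coloring with the largest number of promising edges.*

(ii) *Choose $r\in\{0,\dots,\lfloor\log_{3/2}k\rfloor\}$ and one of two rules, uniformly at random. Rule A selects all cells of level $r$. Rule B selects each maximal cell of level $r$ independently with probability $1/2$.*

(iii) *Scramble the selected cells independently, treating each frame before its parent.*

**Theorem 3.4** *Procedure 2 has ratio $16k(1+\log_{3/2}k)$. It runs in time $f(k)|V|^{O(1)}$ for a computable function $f$.*

**Proof.** We first implement step (i). Fix the offset, and treat the state of each leaf as a variable with $k!$ values. For each slot $t$, form a bag consisting of the leaves of $t$ and $t+1$ and all leaves owned by frames that contain $t$. A bag has at most $2+k(8kh)^k$ variables, and the bags containing a given variable are consecutive.

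Each admissibility condition lies in a bag. Whether $ij$ is promising depends only on $\sigma_{t_i}$ and on one state owned by $F$, so it is decided in the bag of $t_i$. Dynamic programming along the bags thus solves step (i) within the stated time. The repairs in step (iii) are reachability computations on $k!$ states.

Each slot is reserved for fewer than $k$ of the $4k$ offsets. Hence, for some offset, at least half of the monochromatic edges of an optimal coloring have both slots unreserved. These edges are promising, since $c(j)\in P_j$. So step (i) finds at least $\mathrm{OPT}/2$ promising edges.

Let $ij$ be one of them, and take $r=\lfloor\log_{3/2}|P_j|\rfloor$. It suffices to show that, for this $r$, one of the two rules makes $ij$ monochromatic with probability at least $1/(4k)$.

Scrambles in frames containing $F$ apply the same permutation to both colors, so we ignore them. Any other scramble that changes the color of $i$ has its frame inside $F_i$ and its block inside $B_i$. It keeps that color in $P_i$, and scrambling $(F_i,B_i)$ makes the color uniform on $P_i$. The same holds for $j$. In particular, if $r=0$, the edge is monochromatic and remains so. For $r>0$ there are three cases.

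*Case 1: $\lfloor\log_{3/2}|P_i|\rfloor<r$.* Rule A keeps the color of $i$ and makes that of $j$ uniform on $P_j$. They agree with probability at least $1/k$.

*Case 2: both cells have level $r$ and are maximal.* With probability $1/4$, Rule B selects $(F_j,B_j)$ but not $(F_i,B_i)$. The smaller cells that could change the color of $i$ are not maximal of level $r$, so this color is kept. The colors agree with probability at least $1/(4k)$.

*Case 3: both cells have level $r$, and one is not maximal.* Let $(F',B')$ witness this. Then $F'\supseteq F$, so $F'$ contains the nodes of both $F_i$ and $F_j$. Each of $P_i,P_j$ therefore lies in the palette of a single cell of $F'$. They intersect, so both lie in the palette of $B'$. Since $|B'|<\frac32|P_i|$, we get $|P_i\cap P_j|\ge|P_i|/2$. Rule A makes the two colors independent and uniform on $P_i$ and $P_j$. They agree with probability at least $1/(2k)$. $\square$

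## 4 Shift systems

The lower bounds start from the following auxiliary problem.

**Definition 4.1** [shift system] A *shift system of order $q$* consists of a set $\mathcal D$ of $n$ *days* and a list of $n$ rational probability distributions on $\mathcal D\times\mathbb Z_q$, called *sources*. Each source gives each day probability at most $1/q$. For each day, these probabilities sum to $1$ over the sources.

(i) The system is *$\kappa$-consistent* if some $\lambda:\mathcal D\to\mathbb Z_q$ has the following property. Two independent samples $(D,a),(D',a')$ from the same uniformly chosen source satisfy $\lambda(D)+a=\lambda(D')+a'$ with probability at least $\kappa$.

(ii) The system is *sound* if the following holds for each integer $1\le m\le q$ and each $\varphi:\mathcal D\times\mathbb Z_q\to[0,1]$ with $\sum_a\varphi(D,a)=m$ for all $D$. All but at most $2n/q^2$ sources satisfy
$$\mathbb E_{(D,a)}\,\varphi(D,a+b)\le 3m/q\qquad\text{for every }b\in\mathbb Z_q.\tag{5}$$

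We use two published results. A *unique game* with $R$ labels is a bipartite multigraph $(U,W,E)$ with a permutation $\pi_h$ of $\{1,\dots,R\}$ for each edge $h$. A labeling $\psi$ satisfies $h=uw$, with $u\in U$ and $w\in W$, if $\psi(w)=\pi_h(\psi(u))$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The first result is the standard consequence of the 2-to-2 games theorem.

**Theorem 4.2** [6,10] *For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish unique games with $R$ labels and value at least $1/3$ from those with value at most $\delta$.*

Let $\xi\in\mathbb Z_q^R$ have independent coordinates, each set to $0$ with probability $\rho$ and chosen uniformly otherwise. For $f:\mathbb Z_q^R\to[0,1]$, put $T_\rho f(v)=\mathbb E f(v+\xi)$.

Let $\mathrm{Inf}_i^K(f)$ be the sum of $|\hat f(\alpha)|^2$ over the $\alpha\in\mathbb Z_q^R$ that have $\alpha_i\ne0$ and at most $K$ nonzero entries. These *influences* are convex in $f$. Each is at most $1$, and their sum is at most $K$.

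**Theorem 4.3** [7, Theorem 3.1] *For all $q\ge2$, $0<\rho<1$, and $\varepsilon>0$ there are $\tau>0$ and $K$, independent of $R$, with the following property. If $f,g:\mathbb Z_q^R\to[0,1]$ and $\mathrm{Inf}_i^K(f)<\tau$ for all $i$, then*
$$\mathbb E[g\,T_\rho f]\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}+\varepsilon .$$

This result rests on the invariance principle of [14]. In [7] the main term is the probability that two $\rho$-correlated standard Gaussians fall in lower half-lines of measures $\mathbb Ef$ and $\mathbb Eg$. Gaussian hypercontractivity [15, Chapter 11] bounds it by the term displayed here.

**Theorem 4.4** *Fix $q\ge2$ and let $\kappa=1/(144\log^2q)$. It is NP-hard to distinguish $\kappa$-consistent shift systems of order $q$ from sound ones.*

**Proof.** Put $\rho=1/(4\log q)$ and $\varepsilon=q^{-4}$, and take $\tau,K$ from Theorem 4.3. Apply Theorem 4.2 with $\delta=\tau^2/(4Kq^3)$. Write $(v\circ\pi)_i=v_{\pi(i)}$, and let $\mathbf 1$ be the all-ones vector.

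Both the days and the sources are indexed by $E\times\mathbb Z_q^R$. Consider the source $(h,v)$, and let $w$ be the end of $h$ in $W$. This source chooses a uniform edge $h'=uw$ at $w$, a uniform edge $h''$ at $u$, the noise $\xi$, and a uniform $a\in\mathbb Z_q$. It outputs $(D,a)$, where
$$D=(h'',\ v\circ\pi_{h'}+\xi-a\mathbf 1).$$
Different values of $a$ give different days, so no day has probability above $1/q$. A uniform source outputs a uniform day. Hence this is a shift system, and it has polynomial size.

Suppose that $\psi$ satisfies a third of the edges. Put $\lambda(h'',z)=z_{\psi(u)}$, where $u$ is the end of $h''$ in $U$. Then $\lambda(D)+a=v_{\psi(w)}$ whenever $h'$ is satisfied and $\xi_{\psi(u)}=0$. By Jensen's inequality over $w$, two samples both have this property with probability at least $\rho^2/9=\kappa$.

Suppose now that the value is at most $\delta$. Let $m,\varphi$ be as in Definition 4.1, and define
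$$f_u(z)=\mathbb E_{h''\ni u,\,a}\ \varphi\big((h'',z-a\mathbf 1),a\big),\qquad f_w(v)=\mathbb E_{h'=uw}\ f_u(v\circ\pi_{h'}).$$
All these functions have mean $\mu=m/q$. For the source $(h,v)$, the left side of (5) equals $T_\rho f_w(v+b\mathbf 1)$.

Call $w$ *bad* if $\mathrm{Inf}^K_j(f_w)\ge\tau$ for some $j$, and label it with such a $j$. By convexity, at least a fraction $\tau/2$ of the edges $h'=uw$ at $w$ satisfy $\mathrm{Inf}^K_{\pi_{h'}^{-1}(j)}(f_u)\ge\tau/2$. Each $f_u$ has at most $2K/\tau$ coordinates of influence at least $\tau/2$. Label $u$ with a random one, if there is any. In expectation this satisfies at least a fraction $\tau^2/(4K)$ of the edges at bad vertices. So these edges form at most a fraction $q^{-3}$ of $E$.

Let $w$ be a vertex that is not bad. Let $g$ be the indicator of $\{T_\rho f_w>3\mu\}$, and put $\nu=\mathbb Eg$. If $\nu\ge q^{-3}$, then $\mu\nu\ge q^{-4}$, and Theorem 4.3 gives the contradiction
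$$3\mu\nu<(\mu\nu)^{1-\rho}+q^{-4}\le(q^{4\rho}+1)\mu\nu=3\mu\nu .$$
Thus $\nu<q^{-3}$. By a union bound over $b$, the fraction of sources violating (5) is at most $q^{-3}+q^{-2}\le2q^{-2}$. $\square$

## 5 Hardness of approximation

In the instances of this section, the connected components of $G$ are the days of the timetable.

**Theorem 5.1** *There is an absolute constant $\gamma>0$ with the following property. Fix $k\ge2$, $s$, and $d\ge2$. Consider the $(k,s)$-instances in which all lectures have equal length and every course has at most $d$ lectures, on different days. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for these instances has ratio*

(i) $\gamma\sqrt{\min\{d,k/s\}\cdot k/s}\,\big/\log^4(k/s)$, *if $1\le s\le k/2$,*

(ii) $\gamma k/\log^2k$, *if $s=0$.*

Throughout the construction, $q$ exceeds a large absolute constant and $2\le d\le q/400$. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$.

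**Procedure 3** *Take a shift system of order $q$ with $n$ days. Put $M=4dq^2$ and $N=nM$.*

(i) *Each day $D$ has $M$ rounds $(D,r)$, with $0\le r<M$. For each track $a\in\mathbb Z_q$, the round contains a lecture $(D,r,a)$, held during $[rq+a,\ rq+a+q)$ on day $D$. Let $G_0$ be the resulting interval graph.*

(ii) *For each source create $q^2$ groups of $d$ markers. Independently, each marker samples $(D,a)$ from its source and a uniform round $r$ of $D$. Its $b$-lecture, for $b\in\mathbb Z_q$, is $(D,r,a+b)$.*

(iii) *Discard every marker that shares its round with another marker, or its day with another marker of its group.*

(iv) *For each group and each $b$, the $b$-lectures of the surviving markers form a course. Every other lecture is a course by itself. Let $H_0$ be the resulting union of cliques.*

There are $\Gamma=N/(4d)$ groups. The number of pairs of markers in a common group is $\Phi=\Gamma\binom d2$, and $Nd/16\le\Phi\le Nd/8$.

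**Lemma 5.2** *If the system is $\kappa$-consistent and $\kappa\ge2/q$, then with probability at least $\kappa/12$ the graph $G_0$ has a $q$-coloring with impact at least $\kappa q\Phi/12$ on $H_0$.*

**Proof.** Color $(D,r,a)$ with $\lambda(D)+a$. Overlapping lectures lie on different tracks, so the coloring is proper.

Choose one of the $\Phi$ pairs uniformly. With probability at least $\kappa-1/q\ge\kappa/2$, its markers lie on different days and have the same value of $\lambda(D)+a$. Each round receives $1/4$ of a marker in expectation. So, given these two markers, the others cause one of them to be discarded with probability at most $2(1/4+d/q)\le2/3$.

The expected number of surviving pairs with equal values is therefore at least $\kappa\Phi/6$. This number never exceeds $\Phi$, so it is at least $\kappa\Phi/12$ with probability at least $\kappa/12$. Each such pair gives $q$ monochromatic edges. $\square$

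For sound systems we bound the impact of each classroom separately. A classroom can move to another track only by staying idle, so a busy classroom changes track slowly.

An *$m$-arc* is a set of $m$ cyclically consecutive elements of $\mathbb Z_q$. List the $N$ rounds chronologically, day after day. An *$(m,p)$-cover* assigns an $m$-arc to each round, in such a way that the list splits into at most $p$ runs of consecutive rounds with a constant arc. It *contains* a lecture if the arc of its round contains its track.

**Lemma 5.3** *Let $S$ be a stable set of $G_0$, and let $1\le m\le q$. Then $S$ has at most one lecture in each round, and it is contained in an $(m,p)$-cover with*
$$n\le p\le\frac{N+q(N-|S|)}m .$$

**Proof.** Each round is a clique. Suppose that $S$ has $\ell$ lectures on a given day. The idle times between consecutive ones sum to at most $q(M-\ell+1)$. From one lecture to the next, the track advances by the idle time modulo $q$.

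Start a run with the first lecture, and use the arc that begins at its track. Start a new run whenever the idle time accumulated since the first lecture of the current run reaches $m$. Rounds without a lecture of $S$ join an adjacent run. The day needs at most
$$1+\frac{q(M-\ell+1)}m\le\frac{q(M-\ell+2)}m$$
runs. Sum over the days and use $2qn\le N$. $\square$

Let $\mathcal I(S)$ be the number of edges of $H_0$ inside $S$. Let $\mathcal I_t(S)$ count those whose course has at least $t$ and fewer than $2t$ lectures in $S$.

**Lemma 5.4** *If the system is sound, then the following holds with probability at least $1-q^{-n}$. For all integers $1\le m\le q$, $2\le t\le d$, and $p\ge n$, every stable set $S$ contained in an $(m,p)$-cover satisfies*
$$\mathcal I_t(S)\le 90Nt\Big(\frac{33dm}{tq}\Big)^{t-1}+14tp\log q+\frac Nq.\tag{6}$$

**Proof.** Fix $m,t,p$ and a cover before the markers are sampled. Let $\varphi(D,a)$ be the fraction of rounds of $D$ whose arc contains $a$. Call a group *typical* if its source satisfies (5) for this $\varphi$.

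The *trace* of a marker is the set of all $b$ such that the cover contains its $b$-lecture. It is an $m$-arc. In a typical group, it contains any given $b$ with probability at most $3m/q$.

Split $\mathbb Z_q$ into at most $2q/m$ segments of length at most $m$. A trace that meets a segment contains one of its two ends. In a typical group this has probability at most $6m/q$.

A *cluster* is a set of $t$ markers of one typical group, discarded or not, whose traces all meet a common segment. The expected number of clusters is at most
$$\Lambda=\frac N{4d}\Big(\frac{ed}t\Big)^t\,\frac{2q}m\Big(\frac{6m}q\Big)^t=2^{-t}\,\frac{6eN}t\Big(\frac{12edm}{tq}\Big)^{t-1}.$$

Disjoint sets of markers are independent. Hence, as in [8], the probability that there are $Y$ pairwise disjoint clusters is at most $\Lambda^Y/Y!\le(e\Lambda/Y)^Y$. Take
$$Y=\Big\lceil 2^te\Lambda+\frac{7p\log q}t\Big\rceil .$$
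This probability is then at most $2^{-tY}\le q^{-7p}$.

If $p\le N$, there are at most $\binom Npq^p\le(eMq)^p\le q^{4p}$ covers with these parameters. If $p>N$, there are at most $q^N\le q^{4p}$. The total failure probability, over all $m,t,p$ and all covers, is at most $q^2\sum_{p\ge n}q^{-3p}\le q^{-n}$. Here we use $n\ge q$, which follows from Definition 4.1.

Assume that no failure occurs, and let $S$ be a stable set contained in the cover. A course of a typical group with at least $t$ lectures in $S$ gives a cluster. Different courses give disjoint clusters, because $S$ has at most one lecture in the round of any marker. So the typical groups contribute at most $2t^2(Y-1)$ to $\mathcal I_t(S)$. This is bounded by the first two terms of (6).

There are at most $2\Gamma/q^2$ other groups. Each has at most $d$ lectures in $S$, so together they contribute at most $2\Phi/q^2\le N/q$. $\square$

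**Lemma 5.5** *Assume the conclusion of Lemma 5.4, and put $\eta=\sqrt{d/q}$.*

(i) *Every stable set $S$ satisfies $\mathcal I(S)=O(\eta\log^2q)\cdot\big(N+q(N-|S|)\big)$.*

(ii) *If $d=2$ and $S$ uses one track on each day, then $\mathcal I(S)=O(N/q)$.*

**Proof.** For (i), let $t\le d$ be one of $2,4,8,\dots$, and put $m=\lfloor t/(40\eta)\rfloor$. Since $\eta\le1/20$, we have $1\le m\le q$ and $m\ge t/(80\eta)$. Take the cover from Lemma 5.3.

We have $33dm/(tq)\le\eta$, so the first term of (6) is at most $90Nt\eta^{t-1}\le180N\eta$. In the second term, $tp\le80\eta\,(N+q(N-|S|))$. The third is at most $N\eta$. Sum over the at most $\log q$ values of $t$.

For (ii), apply (6) with $t=2$, $m=1$, and $p=n=N/(8q^2)$. $\square$

**Proof of Theorem 5.1.** We may assume that $k/(s+1)$ is large. Otherwise a small $\gamma$ makes the stated ratio less than $1$. We apply Procedure 3 to the systems of Theorem 4.4, so $\kappa=1/(144\log^2q)\ge2/q$.

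For (i), put $q=\lfloor k/s\rfloor-1$ and replace $d$ by $\min\{d,\lfloor q/400\rfloor\}$. Hold $s$ copies of the timetable at the same times, each with its own courses. Add one day with $k-s$ simultaneous one-lecture courses. Since $qs\le k-s$, this is a $(k,s)$-instance of the required kind.

If the system is $\kappa$-consistent, give each copy its own $q$ colors. By Lemma 5.2, with probability at least $\kappa/12$,
$$\mathrm{OPT}=\Omega(\kappa\,d\,qsN).\tag{7}$$

Suppose that the system is sound, and consider any $k$-coloring. Apart from the added day, the lectures of color $c$ project injectively onto a stable set $S_c$ of $G_0$. The impact is at most $\sum_c\mathcal I(S_c)$. Every lecture is colored, so $\sum_c|S_c|=qsN$ and
$$\sum_c(N-|S_c|)=(k-qs)N\le2sN .$$
Also $k\le2qs$. By Lemmas 5.4 and 5.5(i), with probability at least $1-q^{-n}$,
$$\mathrm{OPT}=O(\eta\log^2q\cdot qsN).\tag{8}$$
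The quotient of (7) and (8) is $\Omega(\sqrt{dq}/\log^4q)$.

For (ii), put $q=k$ and $d=2$, and use one copy of the timetable. Any $q$ lectures with consecutive starting times form a clique. So in every $q$-coloring, each color uses one track on each day. With the same probabilities as before, Lemma 5.5(ii) gives $\mathrm{OPT}=O(N)$ for sound systems, and Lemma 5.2 gives $\mathrm{OPT}=\Omega(\kappa qN)$ for consistent ones. The quotient is $\Omega(k/\log^2k)$.

In either case, suppose that an algorithm has ratio $\alpha\le q$ smaller than half of the quotient. It returns impact at least $\mathrm{OPT}/(2\alpha)$ with probability at least $1/(2\alpha)$. On a consistent system it therefore exceeds the bound for sound systems with probability at least $\kappa/(24q)$. On a sound system this has probability at most $q^{-n}\le q^{-q}$. As $q$ is fixed, a constant number of repetitions distinguishes the two cases, and $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

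## 6 Template-based cuts

Call an inequality *$\ell$-local* if the vertices indexing its nonzero coefficients lie in at most $\ell$ components of $G$. Extending a color to a set of colors adds no vertex. Extending an edge to a clique adds only neighbors of a vertex already present. Hence every inequality generated by the procedures of [4] from templates with at most $\ell$ vertices is $\ell$-local, however often they are applied.

**Theorem 6.1** *Let $k>s\ge0$, $\theta=k/(s+1)$, and $\ell\ge1$. There is a $(k,s)$-instance with $E_H\ne\emptyset$ such that*

(i) *the point with all $x_{ic}=1/k$ and all $y_{ij}=1$ satisfies (1)–(3) and every $\ell$-local inequality valid for $\mathcal P_{\mathrm{MIC}}(G,H,C)$, and*

(ii) $\mathrm{OPT}=O\big((\log^2 2\theta)/\theta\big)\cdot|E_H|$.

**Proof.** For bounded $\theta$, take one course with two lectures together with $k-s$ simultaneous lectures on another day. So assume that $\theta$ is large. If $s\ge1$, put $q=\lfloor k/s\rfloor-1$ and $d=\lfloor q/400\rfloor$. If $s=0$, put $q=k$ and $d=2$.

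Let $n$ be large, and let every source be uniform on $\mathcal D\times\mathbb Z_q$. This system is sound, since the left side of (5) equals $m/q$. Apply Procedure 3. As in Lemma 5.2, each of the $\Phi$ pairs survives with probability at least $(1-1/q)/3\ge1/4$. So at least $\Phi/8$ pairs survive with probability at least $1/8$.

Form the bipartite graph on groups and days that has an edge for each surviving marker. It is simple. The expected number of its cycles of length $2j$ is at most $\Gamma^jn^j(d/n)^{2j}=(qd)^{2j}$, which does not depend on $n$. For large $n$ we can thus fix an outcome with three properties: the conclusion of Lemma 5.4 holds, at least $\Phi/8$ pairs survive, and at most $\Gamma/16$ cycles have length at most $2\ell$.

Delete one group from each such cycle, turning its lectures into one-lecture courses. At least $q\Phi/16=\Omega(dqN)$ edges of $H_0$ remain. Build the $(k,s)$-instance as in the proof of Theorem 5.1. Deleting edges of $H_0$ does not increase OPT. So (8), or the bound $O(N)$ when $s=0$, proves (ii).

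The point in (i) clearly satisfies (1)–(3). Consider any set of at most $\ell$ days. Together with all remaining groups, they induce a forest. By propagating values along its trees, we can choose $\lambda$ so that $\lambda(D)+a$ is constant over the surviving markers of each group on these days.

Give the $i$-th copy of $(D,r,a)$ the color $(\lambda(D)+a,i)$, and color the added day properly if there is one. Every edge of $H$ within the chosen days is monochromatic, so we may set its $y$-variable to $1$. Now average this solution over all permutations of $C$. The result lies in $\mathcal P_{\mathrm{MIC}}(G,H,C)$ and agrees with the point in (i) on all variables of the chosen days. Hence that point satisfies every valid inequality supported on them. $\square$

The integrality gap thus remains $\Omega(\theta/\log^2 2\theta)$ after all cuts from any finite pool of templates are added. For $s\ge1$, Theorem 3.1 shows that the gap is at most $2ek/s=O(\theta)$ with no cuts at all.

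## 7 Conclusions

For a fixed number of classrooms, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximability of MICP in classroom assignment is determined up to polylogarithmic factors by $k/(s+1)$. In particular, keeping a fixed share of the classrooms free at peak time guarantees a constant ratio, whatever the sizes of the courses. Our lower bounds use very long days and many of them, so they do not conflict with the good computational results of [4]. They show that those results must depend on further structure in real timetables.

Besides the logarithmic gaps, two questions remain open. The first concerns courses with two lectures and $s\ge1$, where our bounds are roughly $\sqrt{k/s}$ and $k/s$. The second is whether a ratio close to $k$ can be achieved for $s=0$ in time that is also polynomial in $k$.
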